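\documentclass{siamltex}
\usepackage{fullpage,enumerate,amsmath,amssymb,algorithm,algorithmic}
\def\norm#1{\|#1\|}
\def\fprod#1{\langle#1\rangle}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newtheorem{remark}{Remark}[section]

\title{Polynomial Lower Bounds for NSA and Inexact ALM in the Exact Recovery Regime of Principal Component Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Principal component pursuit is commonly solved by alternating direction methods with an increasing penalty, such as NSA and the inexact augmented Lagrange multiplier method (IALM). In experiments, the number of singular value decompositions that they use hardly depends on the dimension. We show that the hypotheses of the exact recovery theorem of Cand\`es, Li, Ma and Wright do not imply this behavior. For all large $n$ we construct $n\times n$ instances that satisfy these hypotheses, and on which, with high probability, NSA from its usual starting points has relative spectral error at least $0.99$ throughout its first $n^{1/25}$ iterations, for every nondecreasing penalty sequence. If the penalty starts below the reciprocal of the norm of the data and has bounded ratios, the bound improves to $n^{1/12}$ and holds even without outliers. If, in addition, all ratios are at least $1+n^{-1/12}$, the iterates converge to a matrix with relative error at least $0.99$. The last two conclusions also hold for IALM with its recommended update order. These instances have an ill-conditioned low-rank component. A second construction gives a smaller polynomial bound, and again a wrong limit, with a rank-one component and outliers of fixed signs. All the results are asymptotic.
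\end{abstract}

\section{Introduction}
Let $D=X^0+S^0\in\reals^{n\times n}$, where $X^0$ has low rank and $S^0$ is sparse, and let $\xi=1/\sqrt n$. The two components are estimated by solving
\begin{equation}\label{eq:spcp}
\min_{X,S\in\reals^{n\times n}}\{\norm{X}_*+\xi\norm{S}_1:\ \norm{X+S-D}_F\le\delta\}.
\end{equation}
This problem is called \emph{principal component pursuit} (PCP) when $\delta=0$, and \emph{stable} PCP when $\delta>0$ \cite{CLMW,ZLWCM}. We write $\norm{\cdot}_*$, $\norm{\cdot}_2$ and $\norm{\cdot}_F$ for the nuclear, spectral and Frobenius norms. The norms $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ are entrywise, and $P_\Omega$ sets the entries outside $\Omega$ to zero.

Suppose that $X^0$ has rank $r$, and let $U,V\in\reals^{n\times r}$ hold the singular vectors in its singular value decomposition (SVD). The matrix $X^0$ is $\mu$-incoherent if
\begin{equation}\label{eq:inc}
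\max_i\norm{U^Te_i}_2^2\le\frac{\mu r}{n},\qquad
\max_i\norm{V^Te_i}_2^2\le\frac{\mu r}{n},\qquad
\norm{UV^T}_\infty\le\frac{\sqrt{\mu r}}{n}.
\end{equation}

\begin{theorem}[\cite{CLMW}]\label{thm:clmw}
There are constants $c,c_r,c_s>0$ with the following property. Let $X^0$ satisfy \eqref{eq:inc} with $\mu r\le c_rn/\log^2n$. Let $S^0=P_\Omega\bar S$, where $\bar S$ is any fixed matrix and $\Omega$ is a uniformly random set of a given size at most $c_sn^2$. Then $(X^0,S^0)$ is the unique solution of PCP with probability at least $1-cn^{-10}$.
\end{theorem}

We say that $\Omega$ has \emph{density} $\alpha$ if it contains each position independently with probability $\alpha$. By conditioning on $|\Omega|$, recovery holds with probability $1-o(1)$ for every density $\alpha\le c_s/2$. The theorem assumes nothing about the singular values of $X^0$, or about the signs and sizes of the outliers.

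Aybat, Goldfarb and Iyengar \cite{AGI} proposed the algorithm NSA for \eqref{eq:spcp}; see also \cite{AI}. It is an alternating direction method with nondecreasing penalties $\rho_k$ and one SVD per iteration. For $\delta=0$ it is the method IALM of Lin, Chen and Ma \cite{LCM}. These papers prove convergence when $\sum_k1/\rho_k=\infty$, and \cite{AGI} leaves the complexity of NSA open. In the experiments of \cite{AGI}, NSA used between 6 and 13 partial SVDs for $n$ between 500 and 1500. Nearly constant iteration counts are also reported in \cite{LCM}, together with the observation that geometric growth of the penalty often works, although it violates the convergence condition.

One would therefore like an algorithmic version of Theorem~\ref{thm:clmw}. Under its hypotheses, does NSA recover $X^0$ in a number of iterations that is independent of $n$, or polylogarithmic in $n$? Is geometric growth of the penalty safe? We answer both questions in the negative, for the usual starting points. Every instance below satisfies the hypotheses of Theorem~\ref{thm:clmw}, and the conclusions hold with probability $1-o(1)$. Call a penalty sequence \emph{$\Gamma$-regular} if
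\[
\rho_0\le1/\norm{D}_2\qquad\text{and}\qquad\rho_k\le\rho_{k+1}\le\Gamma\rho_k\quad\text{for all }k.
\]
The penalties may depend on $D$ in any way.

\begin{enumerate}[(i)]
\item There is an $X^0$ on which NSA, with any $\Gamma$-regular sequence, has relative error at least $0.99$ for $n^{1/12}$ iterations. If the penalty grows by a factor of at least $1+n^{-1/12}$ in every iteration, the error never falls below $0.99$. This holds without outliers, and with independent symmetric outliers of small constant density (Theorem~\ref{thm:regular}). Corollary~\ref{cor:other} gives versions for the recommended form of IALM and for accelerated shrinkage with continuation.
\item With suitable outliers, the relative spectral error is at least $0.99$ for $n^{1/25}$ iterations under \emph{every} nondecreasing penalty sequence (Theorem~\ref{thm:all}).
\item For $\Gamma$-regular sequences, a lower bound of $n^{1/500}$ iterations for the recovery of $S^0$, and a wrong limit under geometric growth, occur even when $X^0$ has rank one. Here the outliers have a fixed sign pattern (Theorem~\ref{thm:signs}).
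\end{enumerate}

The first two results come from a matrix $X^0$ for which $UV^T$ has very small entries, although $X^0$ is close in Frobenius norm to a sparse matrix. PCP responds to $UV^T$ and classifies $X^0$ correctly. NSA sees the data through an entrywise clipping, and treats $X^0$ as a matrix of outliers until the penalty is large. By then its steps are very short.

The closest earlier result is \cite[Theorem 3]{LCM}, which says that IALM may fail to converge to the optimum when $\sum_k1/\rho_k<\infty$. It makes no claim under the recovery hypotheses and gives no bound on the iteration count. The lower bounds for splitting methods in \cite{AHLL,CSYZZ,DY} concern other convex problems, chosen to be hard. Increasing penalties are known to improve the complexity of a restarted method under an error bound \cite{XLLY}, with constants that depend on the problem. Nonconvex methods achieve logarithmic iteration counts when the fraction of outliers in each row and column is $O(1/(\mu r))$ \cite{NNSAJ}. The role of random signs in the statistical accuracy of stable PCP is discussed in \cite{CFMY}. Our constructions use a classical conference matrix \cite{vLS} and the usual averaging argument for linear codes. Splitting a Kronecker power according to Hamming weight is an idea familiar from matrix rigidity \cite{AW}.

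The exponents are not claimed to be optimal, and the bounds take effect only for very large $n$. They do not apply to the test problems of \cite{AGI,LCM}, which combine Gaussian factors with symmetric outliers. They show that an explanation of those experiments must use more than the hypotheses of Theorem~\ref{thm:clmw}.

\section{The Non-smooth Augmented Lagrangian Algorithm}\label{sec:nsa}
NSA is displayed in \textbf{Algorithm~\ref{alg:nsa}}. Throughout the paper it starts from $Y_0=0$ and from either $Z_0=0$ or $Z_0=D$.

\begin{algorithm}[h!]
\caption{NSA \cite{AGI}}\label{alg:nsa}
{\small
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE $X_{k+1}\gets\argmin_X\{\norm{X}_*+\fprod{Y_k,X}+\frac{\rho_k}{2}\norm{X-Z_k}_F^2\}$
\STATE $(Z_{k+1},S_{k+1})\gets\argmin_{Z,S}\{\xi\norm{S}_1-\fprod{Y_k,Z}+\frac{\rho_k}{2}\norm{Z-X_{k+1}}_F^2:\ \norm{Z+S-D}_F\le\delta\}$
\STATE $Y_{k+1}\gets Y_k+\rho_k(X_{k+1}-Z_{k+1})$
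\STATE Pick $\rho_{k+1}\ge\rho_k$
\ENDFOR
\end{algorithmic}}
\end{algorithm}

Put $W_k=-Y_k$, $\tau_k=1/\rho_k$ and $T_k=\sum_{i<k}\rho_i$. Scalar functions act on matrices entrywise, and $\clip(x)$ is the point of $[-\xi,\xi]$ nearest to $x$. The operator $\cD_\tau$ replaces each singular value $\sigma$ by $\max\{\sigma-\tau,0\}$. By \cite[Lemma 3.1]{AGI}, the iteration reads
\begin{align}
X_{k+1}&=\cD_{\tau_k}(Z_k+\tau_kW_k),\label{eq:X}\\
W_{k+1}&=\clip\big(\beta_k(W_k+\rho_k(D-X_{k+1}))\big),\label{eq:W}\\
Z_{k+1}&=X_{k+1}+\tau_k(W_{k+1}-W_k).\label{eq:Z}
\end{align}
If $\delta>0$, then $\beta_k=\theta_k/(\rho_k+\theta_k)\in[0,1]$, where $\theta_k$ is the multiplier of the constraint in Step 3. If $\delta=0$, then $\beta_k=1$, $S_{k+1}=D-Z_{k+1}$ and $W_{k+1}\in\xi\,\partial\norm{S_{k+1}}_1$. Since $\norm{A-\cD_\tau(A)}_2\le\tau$, there are matrices $\hat W_{k+1}$ with $\norm{\hat W_{k+1}}_2\le1$ such that
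\begin{equation}\label{eq:move}
X_{k+1}=Z_k+\tau_k(W_k-\hat W_{k+1}),\qquad Z_{k+1}=Z_k+\tau_k(W_{k+1}-\hat W_{k+1}).
\end{equation}
When $\delta=0$ and $D$ is block diagonal, so are the iterates, and each block follows \eqref{eq:X}--\eqref{eq:Z} on its own, with the common values of $\xi$ and $\rho_k$.

\begin{lemma}\label{lem:start}
Let $\delta=0$ and $k\ge1$. If $T_k\norm{D}_2\le1$ and $T_k\norm{D}_\infty\le\xi$, then $X_k=0$, $W_k=T_kD$ and $Z_k=D$.
\end{lemma}
\begin{proof}
We use induction on $k$. The argument of $\cD_{\tau_{k-1}}$ in \eqref{eq:X} is either $0$ or $\tau_{k-1}T_kD$, so $X_k=0$. No entry is clipped in \eqref{eq:W}, so $W_k=T_kD$. Then \eqref{eq:Z} gives $Z_k=D$.
\end{proof}

The next lemma is a perturbed form of the standard energy inequality for these methods; compare \cite[Lemma 5.1]{AGI}.

\begin{lemma}\label{lem:stab}
Let $\delta=0$, and let $(X_k,Z_k,W_k)$ satisfy \eqref{eq:X}--\eqref{eq:Z}. Let $(X'_k,Z'_k,W'_k)$ satisfy the same equations with the same nondecreasing penalties, but with data $D'$ and with a matrix $E_k$ added to the right side of \eqref{eq:X}. The starting points are arbitrary. Put $\Delta_k=(\norm{Z_k-Z'_k}_F^2+\tau_k^2\norm{W_k-W'_k}_F^2)^{1/2}$. Then
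\[
\Delta_{k+1}\le\Delta_k+\norm{E_k}_F+2\norm{D-D'}_F,\qquad
\norm{X_{k+1}-X'_{k+1}}_F\le\sqrt2\,\Delta_k+\norm{E_k}_F.
\]
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:stab}.
\end{proof}

\section{An Incoherent Matrix That Is Almost Sparse}\label{sec:gadget}
Let $J_p$ be the $p\times p$ matrix of ones. Let $A$ be the adjacency matrix of the Petersen graph. It has the eigenvalue $3$ on the constant vector, and its other eigenvalues are $1$ and $-2$. Hence
\[
H:=\tfrac13(J_{10}-I-2A)
\]
is symmetric and satisfies $H^2=I$. Its diagonal is zero, and its other entries are $\pm1/3$.

For $v\in\mathbb F_2^d$, let $|v|$ be the Hamming weight and let $H^v=H^{v_1}\otimes\dots\otimes H^{v_d}$. These matrices are symmetric and orthogonal, $H^uH^v=H^{u+v}$, and $H^v$ has trace zero for $v\ne0$. Index the rows and columns by $\{1,\dots,10\}^d$. The $(i,j)$ entry of $H^v$ is $\pm3^{-|v|}$ if $v$ is the indicator of $\{l:i_l\ne j_l\}$, and is zero otherwise. Thus the $H^v$ have pairwise disjoint supports, and
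\begin{equation}\label{eq:Hv}
\norm{H^v}_F^2=10^d,\qquad\norm{H^v}_1=10^d\,3^{|v|}.
\end{equation}

From now on $n$ is sufficiently large. In Sections~\ref{sec:gadget}--\ref{sec:all}, $d$ is the largest integer with $4d^2(10/3)^d\le\sqrt n$. Thus $d=\Theta(\log n)$ and $(10/3)^d=n^{1/2-o(1)}$. Put
\[
r=10^d,\qquad p=\lceil d^2\sqrt n/3^d\rceil,\qquad\Lambda=\xi p\,3^d.
\]
Then $p\ge d^4$, $rp\le n/2$ and $d^2\le\Lambda\le2d^2$. Let $M_v$ be the $n\times n$ matrix whose leading block is $H^{\mathbf 1+v}\otimes J_p/p$ and whose other entries are zero. The $M_v$ have disjoint supports, the nonzero entries of $M_v$ have modulus $\xi3^{|v|}/\Lambda$, and
\begin{equation}\label{eq:Mv}
\norm{M_v}_2=1,\qquad\norm{M_v}_F^2=r,\qquad\xi\norm{M_v}_1=\Lambda r\,3^{-|v|}.
\end{equation}

Let $K$ be a power of two with $2\le K\le(3/2)^d/d^3$. There is a subspace $\cC\subset\mathbb F_2^d$ with $K$ elements such that
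\begin{equation}\label{eq:code}
\sum_{v\in\cC\setminus\{0\}}3^{-|v|}\le2K(2/3)^d\le\frac2{d^3},\qquad
\sum_{v\in\cC\setminus\{0\}}9^{-|v|}\le2K(5/9)^d.
\end{equation}
Indeed, a uniformly random subspace of this size contains a given $v\ne0$ with probability at most $K/2^d$. The two sums therefore have means at most $K(2/3)^d$ and $K(5/9)^d$. Divide each sum by its bound and add. The total has mean at most $2$, so it is at most $2$ for some subspace.

Fix such a subspace, and define
\begin{equation}\label{eq:def}
L=\frac1K\sum_{v\in\cC}M_v,\qquad X^0=L+\frac1KM_0,\qquad B=L-\frac1KM_0.
\end{equation}
The matrix $B$ is the sparse approximation of $X^0$, and $L$ will serve to measure the progress of the iterates.

\begin{lemma}\label{lem:gadget}
The matrices in \eqref{eq:def} have the following properties.
\begin{enumerate}[(i)]
\item $X^0$ has rank $r$ and satisfies \eqref{eq:inc} with $\mu r=n/d^4$. In particular, it satisfies the hypothesis of Theorem~\ref{thm:clmw}.
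\item $\norm{L}_*=\norm{L}_F^2=r/K$ and $\xi\norm{L}_1\le3d^2\norm{L}_*$. Also $\norm{X^0-B}_F=2\norm{L}_F/\sqrt K$.
\item If $K\to\infty$ and $\fprod{L,X}\le o(1)\norm{L}_*$, then $\norm{X-X^0}\ge(1-o(1))\norm{X^0}$ in both the spectral and the Frobenius norm.
\item If $\psi$ is an odd function with $|\psi|\le\xi$, then
\[
\norm{\psi(B)}_2\le4/d,\qquad\norm{\psi(B)}_F^2\le8d^4K^2(5/9)^d\norm{L}_F^2.
\]
If also $|\psi(x)|\le t|x|$ for all $x$, then $\norm{\psi(X^0)}_2\le4/d+2t/K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\cC$ is a group, $\Pi=K^{-1}\sum_{v\in\cC}H^v$ is an orthogonal projector, and its trace is $r/K$. The leading blocks of $L$ and $X^0$ are $(H^{\mathbf 1}\Pi)\otimes J_p/p$ and $(H^{\mathbf 1}(\Pi+I/K))\otimes J_p/p$. Hence $L$ has $r/K$ nonzero singular values, all equal to $1$. The matrix $X^0$ has $r/K$ singular values equal to $1+1/K$, and $r-r/K$ equal to $1/K$.

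Because $\Pi+I/K$ is positive definite, $UV^T=M_0$, and $UU^T=VV^T$ has leading block $I\otimes J_p/p$. So the first two quantities in \eqref{eq:inc} equal $1/p\le d^{-4}$, and the third equals $\xi/\Lambda\le\xi/d^2$. This proves (i).

By \eqref{eq:Mv} and \eqref{eq:code}, $\xi\norm{L}_1\le\Lambda(1+2/d^3)r/K$. Together with $X^0-B=2M_0/K$, this gives (ii).

For (iii), note that $\fprod{L,X^0}\ge\norm{L}_*$. Therefore $\norm{X-X^0}_2\ge1-o(1)$ and $\norm{X-X^0}_F\ge(1-o(1))\norm{L}_F$. On the other hand, $\norm{X^0}_2=1+1/K$ and $\norm{X^0}_F^2=(1+3/K)\norm{L}_F^2$.

For (iv), recall that the $M_v$ have disjoint supports and that the nonzero entries of each have a common modulus. Since $\psi$ is odd,
\[
\psi(B)=\sum_{v\in\cC\setminus\{0\}}c_vM_v,\qquad\psi(X^0)=\psi(B)+c_0M_0
\]
for some scalars $c_v$. The bound $|\psi|\le\xi$ gives $|c_v|\le\Lambda3^{-|v|}$, and $|\psi(x)|\le t|x|$ gives $|c_0|\le2t/K$. Now apply \eqref{eq:Mv} and \eqref{eq:code}.
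\end{proof}

Part (iv) is the source of the lower bounds. Although $\norm{tX^0}_2\ge t$, the clipped matrix $\clip(tX^0)$ has small spectral norm until $t$ is of order $K$.

\section{Lower Bound for Penalties of Bounded Growth}\label{sec:regular}
In this section $K$ is the largest power of two not exceeding $(3/2)^d/d^3$. Then
\begin{equation}\label{eq:K}
K=n^{a-o(1)},\qquad a=\frac{\log(3/2)}{2\log(10/3)}=0.168\ldots>\frac16.
\end{equation}
We say that $S^0$ consists of \emph{symmetric outliers of density $\alpha$} if its entries are independent copies of a symmetric random variable that is nonzero with probability $\alpha$ and is bounded by $e^n$. The case $\alpha=0$ is allowed.

We use the following consequence of \cite[Corollary 3.12 and Remark 3.13]{BvH}. There is an absolute constant $C_0$ such that, if $R\in\reals^{m\times m}$ has independent centered entries bounded by $b$ and with variances at most $\sigma^2$, then
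\begin{equation}\label{eq:bvh}
\Pr\big(\norm{R}_2>C_0\sigma\sqrt m+s\big)\le2m\exp\big(-s^2/(C_0b^2)\big)\qquad\text{for all }s\ge0.
\end{equation}

\begin{lemma}\label{lem:random}
Let $D=X^0+S^0$, with $X^0$ as in \eqref{eq:def} and symmetric outliers of density $\alpha$. With probability $1-o(1)$,
\begin{equation}\label{eq:event}
\norm{\clip(tD)}_2\le2C_0\sqrt\alpha+\frac6d+\frac{2t}K\qquad\text{for all }t\ge0.
\end{equation}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:random}.
\end{proof}

\begin{theorem}\label{thm:regular}
Fix $\Gamma>1$, and let $\alpha_0(\Gamma)=\min\{c_s/2,\,(4C_0(1+2\Gamma))^{-2}\}$. Let $D=X^0+S^0$, with $X^0$ as in \eqref{eq:def} and symmetric outliers of density $\alpha\le\alpha_0(\Gamma)$. With probability $1-o(1)$ as $n\to\infty$, the pair $(X^0,S^0)$ is the unique solution of PCP, and the following statements hold for every $\delta\ge0$ and every $\Gamma$-regular penalty sequence.
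\begin{enumerate}[(i)]
\item The iterates of NSA satisfy $\norm{X_k-X^0}_F\ge0.99\norm{X^0}_F$ for $1\le k\le n^{1/12}$.
\item If $\rho_{k+1}\ge(1+n^{-1/12})\rho_k$ for all $k$, then $\{X_k\}$ converges, and the same inequality holds for all $k\ge1$ and for the limit.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\alpha=0$ the statement is deterministic and needs neither Theorem~\ref{thm:clmw} nor \eqref{eq:bvh}. Indeed, $M_0\in\partial\norm{X^0}_*$ and $\norm{M_0}_\infty<\xi$, so $(X^0,0)$ is the unique solution of PCP. Thus, for any fixed ratio greater than one and all large $n$, NSA fails on an uncorrupted incoherent matrix. That matrix has rank $n^{0.956\ldots-o(1)}$ and condition number $K+1$.
\end{remark}

\begin{proof}
Uniqueness follows from Lemma~\ref{lem:gadget}(i) and Theorem~\ref{thm:clmw}, after conditioning on the values available to the outliers. Assume \eqref{eq:event}, and put $t^*=K/d$.

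Suppose first that $X_1=\dots=X_k=0$. By \eqref{eq:W}, we have $W_i=\psi_i(D)$ for $i\le k$, where
\[
\psi_0=0,\qquad\psi_{i+1}(x)=\clip\big(\beta_i(\psi_i(x)+\rho_ix)\big).
\]
By induction, $\psi_i$ is odd, piecewise linear, nondecreasing and bounded by $\xi$. It is concave on $[0,\infty)$, and its slope at zero is at most $T_i$. Such a function can be written as $\psi_i(x)=\sum_l\lambda_l\clip(t_lx)$ with $\lambda_l\ge0$, using one term for each positive breakpoint $\xi/t_l$. Its value at infinity gives $\sum_l\lambda_l\le1$, and its slope at zero gives $\sum_l\lambda_lt_l\le T_i$. Hence, if $T_k\le t^*$, then \eqref{eq:event} yields
\[
\norm{W_i}_2\le2C_0\sqrt\alpha+\frac8d\le\frac1{1+2\Gamma}\qquad(i\le k).
\]
By \eqref{eq:Z} and $\tau_{k-1}\le\Gamma\tau_k$, it follows that
\[
\norm{Z_k+\tau_kW_k}_2=\norm{\tau_{k-1}(W_k-W_{k-1})+\tau_kW_k}_2\le\tau_k,
\]
and so $X_{k+1}=0$. Moreover, $X_1=0$ because $\tau_0\ge\norm{D}_2$. By induction, $X_{k+1}=0$ whenever $T_k\le t^*$.

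For every $i\ge1$, \eqref{eq:Z} and \eqref{eq:move} give
\begin{equation}\label{eq:incr}
X_{i+1}-X_i=\tau_{i-1}(W_i-W_{i-1})+\tau_i(W_i-\hat W_{i+1}).
\end{equation}
Since $\norm{W_i}_\infty\le\xi$ and $\norm{\hat W_{i+1}}_2\le1$, Lemma~\ref{lem:gadget}(ii) implies that
\[
|\fprod{L,X_{i+1}-X_i}|\le\tau_{i-1}(3\xi\norm{L}_1+\norm{L}_*)\le10d^2\tau_{i-1}\norm{L}_*.
\]
Consequently,
\begin{equation}\label{eq:sum}
|\fprod{L,X_k}|\le10d^2\norm{L}_*\sum_{i<k:\ T_i>t^*}\tau_{i-1}.
\end{equation}

\subsection*{Case 1: $k\le n^{1/12}$}
The penalties are nondecreasing, so $T_i\le i\rho_{i-1}$. Each term of the sum in \eqref{eq:sum} is therefore at most $k/t^*$, and the sum is at most $n^{1/6}/t^*$.

\subsection*{Case 2: all ratios are at least $\gamma=1+n^{-1/12}$}
Now $T_i\le\rho_{i-1}\gamma/(\gamma-1)$. The first term of the sum is at most $\gamma/((\gamma-1)t^*)$, and the terms decrease by a factor of at least $\gamma$. The sum is thus at most $\gamma^2/((\gamma-1)^2t^*)\le4n^{1/6}/t^*$ for every $k$. The increments \eqref{eq:incr} are summable, so $\{X_k\}$ converges.

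\smallskip
In both cases, \eqref{eq:K} gives
\[
|\fprod{L,X_k}|\le40d^3n^{1/6}K^{-1}\norm{L}_*=o(1)\norm{L}_*.
\]
Lemma~\ref{lem:gadget}(iii) completes the proof.
\end{proof}

The argument also applies to two related methods, with no restriction on $\rho_0$ or on the size of the ratios. The first is IALM with the sparse component updated before the low-rank one, which is the order recommended in \cite[Section 4]{LCM}. After the sparse component is eliminated, it becomes
\begin{equation}\label{eq:ialm}
\begin{gathered}
G_k=\clip(W_k+\rho_k(D-X_k)),\qquad X_{k+1}=\cD_{\tau_k}(X_k+\tau_kG_k),\\
W_{k+1}=G_k+\rho_k(X_k-X_{k+1}).
\end{gathered}
\end{equation}
We start it from $X_0=0$ and $W_0=t_0D$ with $0\le t_0\le\xi/\norm{D}_\infty$. This includes the initial multiplier of \cite{LCM}. The second method is alternating shrinkage with continuation and momentum:
\begin{equation}\label{eq:apg}
\begin{gathered}
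\bar X_k=X_k+\omega_k(X_k-X_{k-1}),\qquad G_k=\clip(\rho_k(D-\bar X_k)),\\
X_{k+1}=\cD_{\tau_k}(\bar X_k+\tau_kG_k),
\end{gathered}
\end{equation}
where $X_0=X_{-1}=0$ and $\omega_k\in[0,1]$.

\begin{corollary}\label{cor:other}
Let $D$ be as in Theorem~\ref{thm:regular}, with $\alpha\le\alpha_0(2)$. With probability $1-o(1)$, for every nondecreasing penalty sequence, statements (i) and (ii) of that theorem hold for \eqref{eq:ialm}, and statement (i) holds for \eqref{eq:apg}.
\end{corollary}
\begin{proof}
By \eqref{eq:event}, $\norm{\clip(tD)}_2\le1$ for all $t\le t^*+1$. By \eqref{eq:code}, some $v\in\cC\setminus\{0\}$ has $3^{|v|}\ge d^3(K-1)/2$, and then the nonzero entries of $M_v/K$ have modulus at least $\xi$. There are at least $r$ such entries, so with probability $1-o(1)$ one of them is uncorrupted. In that event $t_0\le1$.

In \eqref{eq:ialm}, induction shows that $G_k=\clip((t_0+T_{k+1})D)$ and $X_{k+1}=0$ as long as $T_{k+1}\le t^*$. Every later step changes $\fprod{L,X_k}$ by at most $\tau_k(\xi\norm{L}_1+\norm{L}_*)\le4d^2\tau_k\norm{L}_*$. These terms are summed as in Cases 1 and 2.

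In \eqref{eq:apg}, $X_{k+1}=0$ as long as $\rho_k\le t^*$. Afterwards,
\[
|\fprod{L,X_{k+1}-X_k}|\le|\fprod{L,X_k-X_{k-1}}|+4d^2\norm{L}_*/t^*.
\]
Hence $|\fprod{L,X_k}|\le4d^2k^2\norm{L}_*/t^*$. For both methods we conclude by \eqref{eq:K} and Lemma~\ref{lem:gadget}(iii).
\end{proof}

\section{Lower Bound for Arbitrary Nondecreasing Penalties}\label{sec:all}
Some restriction on the penalties is necessary in Theorem~\ref{thm:regular}. If $Z_0=D$ and $\rho_0$ is huge, then $X_1$ is close to $D$, which is the right answer when there are no outliers. We now add outliers that defeat every such shortcut.

In this section $K$ is the largest power of two not exceeding $(9/5)^{d/3}$. Then
\begin{equation}\label{eq:K2}
K=n^{a'-o(1)},\qquad a'=\frac{\log(9/5)}{6\log(10/3)}=0.081\ldots>\frac2{25}.
\end{equation}

\begin{theorem}\label{thm:all}
Fix $\alpha\in(0,c_s/2]$, let $\delta=0$, and let $X^0$ be as in \eqref{eq:def}. There is a nonnegative matrix $\bar S$ with the following property. Let $S^0=P_\Omega\bar S$, where $\Omega$ has density $\alpha$. With probability $1-o(1)$, the pair $(X^0,S^0)$ is the unique solution of PCP, and for every nondecreasing penalty sequence the iterates of NSA satisfy
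\[
\norm{X_k-X^0}_2\ge0.99\norm{X^0}_2\qquad\text{for }1\le k\le n^{1/25}.
\]
\end{theorem}
\begin{proof}
Put $N=n^{1/25}$, $s=\lfloor\sqrt n\rfloor$ and $\bar t=\alpha/(40N)$. Let $\bar S$ equal $\xi/\bar t$ on the trailing $s\times s$ block and vanish elsewhere. Then $D$ is block diagonal, with $X^0$ in the leading block and $S^0$ in the trailing block. Uniqueness follows from Theorem~\ref{thm:clmw}.

With probability $1-o(1)$, the set $\Omega$ contains at least $\alpha s^2/2$ positions of the trailing block. Testing against constant vectors gives the lower bound in
\begin{equation}\label{eq:S0}
10N\le\frac{\alpha\xi s}{2\bar t}\le\norm{S^0}_2\le\frac{\xi s}{\bar t}\le\frac1{\bar t}.
\end{equation}
Fix a penalty sequence and an index $k\le N$. Let $\ell\in\{0,\dots,k\}$ be the number of indices $i<k$ with $\tau_i\ge2$. By monotonicity, these are the first $\ell$ indices.

\subsection*{Case 1: $\ell<k$, $T_\ell\le\bar t$, and either $\ell\ge1$ or $Z_0=D$}
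We show that the outliers have not been removed. Restrict all matrices to the trailing block. By \eqref{eq:S0} and Lemma~\ref{lem:start}, $Z_\ell=S^0$. On this block $\norm{W_i}_2\le\xi s\le1$, so \eqref{eq:move} gives
\[
\norm{X_k-Z_\ell}_2\le2\sum_{i=\ell}^{k-1}\tau_i\le4N.
\]
Thus the block of $X_k$ has spectral norm at least $6N$, whereas $X^0$ vanishes there. Since $\norm{X^0}_2\le2$, the claim follows.

\subsection*{Case 2: $\ell=k$, or $T_\ell>\bar t$, or both $\ell=0$ and $Z_0=0$}
We show that $X^0$ has been lost. Restrict all matrices to the leading block. Let primes denote the run with the same penalties and data $B$, started from $Z'_0=0$ if $Z_0=0$ and from $Z'_0=B$ otherwise. By Lemmas~\ref{lem:stab} and \ref{lem:gadget}(ii),
\begin{equation}\label{eq:close}
\norm{X_k-X'_k}_F\le\sqrt2\,(2k-1)\norm{X^0-B}_F\le6N\norm{L}_F/\sqrt K.
\end{equation}
Let $W^*=\xi\operatorname{sign}(B)$. Lemma~\ref{lem:gadget}(iv) and $K^3\le(9/5)^d$ give
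\[
\norm{W^*}_2\le4/d,\qquad\norm{W^*}_F\le3d^2\norm{L}_F/\sqrt K.
\]
In particular, the constant sequence $(X,Z,W)=(0,0,W^*)$ satisfies \eqref{eq:X}--\eqref{eq:Z} with data $B$.

We claim that for $1\le i\le\ell$,
\[
X'_i=0,\qquad W'_i=\clip(T_iB),\qquad Z'_i=\frac{\clip(T_iB)-\clip(T_{i-1}B)}{T_i-T_{i-1}}.
\]
Matrices $Z'_i$ of this form, and also $Z'_0$, are combinations of fewer than $K$ of the $M_v$ with coefficients in $[0,1/K]$. So $\norm{Z'_i}_2\le1$, and $\norm{W'_i}_2\le4/d$ by Lemma~\ref{lem:gadget}(iv). If $\tau_i\ge2$, it follows that $\norm{Z'_i+\tau_iW'_i}_2\le\tau_i$ and $X'_{i+1}=0$. This proves the claim by induction. In particular, $X'_k=0$ if $\ell=k$.

Suppose that $\ell<k$. Entrywise, $|W'_\ell-W^*|\le|W^*|$ and $|Z'_\ell|\le|W^*|/\bar t$. The second inequality is trivial if $\ell=0$ and $Z_0=0$. If $T_\ell>\bar t$, it holds because $t\mapsto|\clip(tx)|$ is concave on $[0,\infty)$, so that $|Z'_\ell|\le|W'_\ell|/T_\ell$. Compare the primed run with the constant sequence from index $\ell$ onward. Since $\tau_\ell<2$, Lemma~\ref{lem:stab} gives
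\[
\norm{X'_k}_F\le\sqrt2\,(1/\bar t+2)\norm{W^*}_F=O(d^2N/\sqrt K)\,\norm{L}_F.
\]

By \eqref{eq:K2} and \eqref{eq:close}, $\norm{X_k}_F=o(1)\norm{L}_F$ on the leading block. Therefore $\fprod{L,X_k}=o(1)\norm{L}_*$, and Lemma~\ref{lem:gadget}(iii) applies.
\end{proof}

\section{Lower Bound for Outliers with Fixed Signs}\label{sec:signs}
The preceding instances have a low-rank component of large rank and large condition number. We now show that the signs of the outliers alone can cause failure.

\begin{theorem}\label{thm:signs}
Fix $\alpha\in(0,c_s/2]$ and $\Gamma>1$, and let $\delta=0$. There is a matrix $\bar S$ with entries in $\{0,\pm1\}$, supported on the leading block of order $\lfloor n/2\rfloor$, with the following property. Let $S^0=P_\Omega\bar S$, where $\Omega$ has density $\alpha$. Let $X^0$ equal any nonzero constant on the complementary diagonal block and vanish elsewhere, so that $r=1$ and $\mu\le4$. With probability $1-o(1)$, the pair $(X^0,S^0)$ is the unique solution of PCP, and the following statements hold for every $\Gamma$-regular penalty sequence.
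\begin{enumerate}[(i)]
\item The iterates of NSA satisfy $\norm{S_k-S^0}_2\ge0.99\norm{S^0}_2$ for $1\le k\le n^{1/500}$.
\item If $\rho_{k+1}\ge(1+n^{-1/500})\rho_k$ for all $k$, then $\{S_k\}$ converges, and the same inequality holds for all $k\ge1$ and for the limit.
\end{enumerate}
\end{theorem}
\begin{proof}
Implicit constants in this proof depend only on $\alpha$ and $\Gamma$. Let $d$ now be the least integer such that $\sigma:=\alpha4^d\ge4\sqrt n$. Then $4\le\xi\sigma<16$, $n\le16^d$ and $10^d=o(n)$. Let $\bar S$ have leading block
\[
\Sigma=(I+3H)^{\otimes d}
\]
and vanish elsewhere. Uniqueness follows from Theorem~\ref{thm:clmw}. Restrict all matrices to this block of order $10^d$. There $D=S^0$ and $S^0-S_k=Z_k$, so it suffices to bound $\norm{Z_k}_2$ from below.

The entries of $\Sigma$ are $\pm1$. Its singular values are $4^d2^{-w}$ for $0\le w\le d$, with multiplicities $\binom dw5^d$. The projector
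\[
P=\Big(\frac{I+H}2\Big)^{\otimes d}=2^{-d}\sum_{v\in\mathbb F_2^d}H^v
\]
has rank $5^d$ and satisfies $\Sigma P=4^dP$. Write $P=P_1+P_2$, where $P_1$ collects the terms with $|v|\le2d/3$. By \eqref{eq:Hv} and Hoeffding's inequality,
\begin{equation}\label{eq:split}
\begin{aligned}
\xi\norm{P_1}_1&=\xi\,4^d5^d\Pr\big(\mathrm{Bin}(d,\tfrac34)\le\tfrac{2d}3\big)=O(5^de^{-d/72}),\\
\norm{P_2}_F^2&=5^d\Pr\big(\mathrm{Bin}(d,\tfrac12)>\tfrac{2d}3\big)\le5^de^{-d/18}.
\end{aligned}
\end{equation}
By \eqref{eq:bvh}, with probability $1-o(1)$ we have $\norm{S^0-\alpha\Sigma}_2\le(C_0+1)10^{d/2}=:\eta\sigma$, where $\eta=O(0.8^d)$. In that event,
\begin{equation}\label{eq:align}
\xi\norm{S^0}_2\ge1,\qquad\fprod{P,S^0}\ge(1-\eta)\sigma5^d\ge(1-2\eta)5^d\norm{S^0}_2.
\end{equation}

Let $0\le c\le(1+\Gamma)\xi$. Then $\norm{cS^0}_2=O(1)$ and $c\eta\sigma\le1/2$. By Weyl's inequality, the number of singular values of $cS^0$ above $1$ is at most the number of singular values of $c\alpha\Sigma$ above $1/2$. The latter have $2^w<32(1+\Gamma)$, so there are at most $d^{O(1)}5^d$ of them. Hence
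\begin{equation}\label{eq:nu}
\norm{\cD_1(cS^0)}_F\le d^{O(1)}5^{d/2}.
\end{equation}

Let $j$ be the first index with $T_{j+1}\norm{S^0}_2>1$. Regularity implies $j\ge1$. By \eqref{eq:align} and Lemma~\ref{lem:start}, $Z_k=S^0$ and $W_k=T_kS^0$ for $1\le k\le j$. This proves the required inequality for those $k$. Define
\[
X'_k=0,\qquad W'_k=\min\{T_k,\xi\}S^0,\qquad Z'_k=\tau_{k-1}(W'_k-W'_{k-1}).
\]
This sequence agrees with the run at index $j$. It satisfies \eqref{eq:W} and \eqref{eq:Z}, because the entries of $S^0$ lie in $\{0,\pm1\}$. Moreover, $Z'_k+\tau_kW'_k=\tau_kc_kS^0$ with $0\le c_k\le(1+\Gamma)\xi$. So it satisfies \eqref{eq:X} with the error $E_k=-\tau_k\cD_1(c_kS^0)$.

Put $N=\lceil n^{1/450}\rceil=O(e^{d/160})$. For $j\le k<j+N$, Lemma~\ref{lem:stab} and \eqref{eq:nu} give
\[
\tau_k\norm{W_{k+1}-W'_{k+1}}_F\le\Gamma\Delta_{k+1}\le d^{O(1)}5^{d/2}N\tau_j.
\]
Also $\norm{W_{k+1}-W'_{k+1}}_\infty\le2\xi$. Pairing these two bounds with $P_2$ and $P_1$, respectively, we obtain from \eqref{eq:split} that
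\[
\tau_k|\fprod{P,W_{k+1}-W'_{k+1}}|\le d^{O(1)}5^d\tau_j\big(e^{-d/72}+Ne^{-d/36}\big).
\]
For $k\ge j$ we have $\min\{T_{k+1},\xi\}\ge1/\norm{S^0}_2$. Thus $\fprod{P,W'_{k+1}}\ge(1-2\eta)5^d$ by \eqref{eq:align}, whereas $\fprod{P,\hat W_{k+1}}\le\norm{P}_*=5^d$. By \eqref{eq:move},
\[
\fprod{P,Z_{k+1}-Z_k}\ge-d^{O(1)}5^d\tau_j\big(e^{-d/72}+Ne^{-d/36}\big)\qquad(j\le k<j+N).
\]
Suppose that $\tau_j\le N\norm{S^0}_2$. Sum the last inequality starting from $Z_j=S^0$, and use \eqref{eq:align}. For $j\le k\le j+N$ this gives
\begin{equation}\label{eq:final}
\frac{\norm{Z_k}_2}{\norm{S^0}_2}\ge\frac{\fprod{P,Z_k}}{5^d\norm{S^0}_2}\ge1-2\eta-d^{O(1)}\big(N^2e^{-d/72}+N^3e^{-d/36}\big)=1-o(1).
\end{equation}

\subsection*{Case 1: $j<k\le n^{1/500}$}
Here $T_{j+1}\le(j+1)\rho_j\le N\rho_j$. So $\tau_j\le N\norm{S^0}_2$, and \eqref{eq:final} proves (i).

\subsection*{Case 2: all ratios are at least $\gamma=1+n^{-1/500}$}
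Now $T_{j+1}\le\rho_j\gamma/(\gamma-1)\le N\rho_j$, so \eqref{eq:final} applies again. By \eqref{eq:move}, the remaining steps satisfy
\[
\sum_{k\ge j+N}\norm{Z_{k+1}-Z_k}_2\le(\sqrt n+1)\sum_{k\ge j+N}\tau_k\le(\sqrt n+1)N^2\gamma^{-N}\norm{S^0}_2=o(1)\norm{S^0}_2.
\]
This estimate holds for the full matrices as well, so $\{S_k\}$ converges. Together with \eqref{eq:final}, it proves (ii).
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:stab}}\label{app:stab}
Put $z=Z_k-Z'_k$ and $u=\tau_k(W_k-W'_k)$, and let
\[
x=\cD_{\tau_k}(Z_k+\tau_kW_k)-\cD_{\tau_k}(Z'_k+\tau_kW'_k).
\]
Then $X_{k+1}-X'_{k+1}=x-E_k$. Since $\cD_{\tau_k}$ is a proximal map, $\norm{x}_F^2\le\fprod{x,z+u}$. This gives $\norm{x}_F\le\sqrt2\,\Delta_k$, which proves the second claim. It also gives
\[
\norm{x-u}_F^2\le\norm{u}_F^2+2\fprod{x,z}-\norm{x}_F^2\le\norm{u}_F^2+\norm{z}_F^2=\Delta_k^2.
\]

Next put $z^+=Z_{k+1}-Z'_{k+1}$, $u^+=\tau_k(W_{k+1}-W'_{k+1})$ and $h=(\norm{z^+}_F^2+\norm{u^+}_F^2)^{1/2}$. By \eqref{eq:Z}, $z^+-u^+=x-u-E_k$. Equations \eqref{eq:W} and \eqref{eq:Z} imply that $W_{k+1}\in\xi\,\partial\norm{\cdot}_1(D-Z_{k+1})$, and likewise for the primed run. Monotonicity of the subdifferential yields $\fprod{u^+,z^+}\le\fprod{u^+,D-D'}$. Therefore
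\[
h^2=\norm{z^+-u^+}_F^2+2\fprod{u^+,z^+}\le(\Delta_k+\norm{E_k}_F)^2+2h\norm{D-D'}_F.
\]
It follows that $h\le\Delta_k+\norm{E_k}_F+2\norm{D-D'}_F$. Finally, $\Delta_{k+1}\le h$ because $\tau_{k+1}\le\tau_k$. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}
Fix $t$, and let $\psi_t(x)=\mathbb E\clip(t(x+S^0_{11}))$. This function is odd, because $S^0_{11}$ is symmetric. It is also $t$-Lipschitz and bounded by $\xi$. By Lemma~\ref{lem:gadget}(iv),
\[
\norm{\mathbb E\clip(tD)}_2=\norm{\psi_t(X^0)}_2\le\frac4d+\frac{2t}K.
\]
The entries of $R_t=\clip(tD)-\mathbb E\clip(tD)$ are independent, centered and bounded by $2\xi$. Each entry of $\clip(tD)$ differs from that of $\clip(tX^0)$ by at most $2\xi$, and it differs at all with probability at most $\alpha$. Its variance is therefore at most $4\alpha\xi^2$. By \eqref{eq:bvh},
\[
\Pr\big(\norm{R_t}_2>2C_0\sqrt\alpha+1/d\big)\le2n\exp\big(-n/(4C_0d^2)\big).
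\]

Take a union bound over the $O(n^2)$ points $t_i=e^{-2n}(1+1/n)^i$, $i\ge0$, that do not exceed $K\sqrt n$. If $t_i\le t\le(1+1/n)t_i$, then $|\clip(tx)-\clip(t_ix)|\le\xi/n$ for every $x$. Hence $\norm{\clip(tD)-\clip(t_iD)}_2\le\xi\le1/d$. This proves \eqref{eq:event} for $e^{-2n}\le t\le K\sqrt n$.

For smaller $t$, we have $\norm{\clip(tD)}_2\le nt\norm{D}_\infty\le1/d$. For larger $t$, we have $\norm{\clip(tD)}_2\le n\xi=\sqrt n\le2t/K$. \hfill$\Box$

\end{document}
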